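# Generic erasure correcting sets of bounded weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic $(r,m)$-erasure correcting set prescribes sums of rows of a parity check matrix with which iterative decoding resolves every correctable pattern of at most $m$ erasures, for every binary linear code of redundancy $r$. We ask how many sums are needed if each may involve at most $w$ rows. For fixed $m\ge3$, the answer has order $r^{m-1}/w^{m-2}$ whenever $m-1\le w\le r$, and no such set exists for smaller $w$.

We also find the leading constant in two ranges. For $m=3$, $r\to\infty$ and $2\le w\le r/5$, the minimum is asymptotic to $r^2/w$. For fixed $m\ge4$, $w\to\infty$ and $p=w/r\le1/12$, it is asymptotic to $r/\big(p^{m-1}+(m-1)p^{m-2}(1-p)\big)$.

**Keywords:** iterative decoding, binary erasure channel, stopping set, intersecting code

## I. Introduction

An iterative erasure decoder repeatedly looks for a parity check equation containing a single erased symbol, and solves for that symbol. The rows of an $r\times n$ parity check matrix $H$ may not suffice for this, even when the erased symbols are uniquely determined, so one also uses sums of rows. Hollmann and Tolhuizen [1], [2] call $\mathcal A\subseteq\mathbb F_2^r$ *generic $(r,m)$-erasure correcting* if, for every $H$ of rank $r$, the checks $\mathbf aH$ with $\mathbf a\in\mathcal A$ resolve all correctable patterns of at most $m$ erasures.

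Two very different sets of this kind appear in [1]. The first generalizes a construction of Weber and Abdel-Ghaffar [4]. It has about $\binom r{m-1}$ vectors, each of weight at most $m$. The second is random. It has $O(r)$ vectors for fixed $m$, but their weights are near $r/2$. The weight of $\mathbf a$ is a natural cost: it is the number of syndrome bits added to evaluate the check $\mathbf aH$, and it bounds how much denser this check can be than the rows of $H$. We therefore ask for the smallest size $F(r,m;w)$ of a generic $(r,m)$-erasure correcting set whose vectors have weight at most $w$.

For fixed $m\ge3$ and all $m-1\le w\le r$, we show that
$$F(r,m;w)=\Theta\big(r^{m-1}/w^{m-2}\big).$$
Thus both sets from [1] have optimal order for their weight, and linear size forces linear weight. Moreover, with
$$p=w/r,\qquad q_m(p)=p^{m-1}+(m-1)p^{m-2}(1-p),$$
we prove that, as $r\to\infty$,
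$$F(r,3;w)\sim \frac{r^2}{w}\qquad(2\le w\le r/5),$$
$$F(r,m;w)\sim\frac r{q_m(p)}\qquad(m\ge4\text{ fixed},\ w\to\infty,\ w\le r/12).$$
Both ranges include sets of size linear in $r$.

The closest earlier work is [3] and the paper of Ahlswede and Aydinian [5], who improved the bounds from [1] and related the problem to intersecting codes. These papers do not restrict the weights. For fixed $m\ge3$, their lower and upper bounds are linear in $r$, with different constants. Recent constructions of the related blocking sets [6], [7] also allow arbitrary weights. Weight restrictions have been studied in group testing [8], and the case $m=w=3$ is connected to tight triple systems [12], as explained in Section V. We know of no previous study of $F(r,m;w)$.

Section II collects definitions and known facts. Section III determines the order of $F(r,m;w)$. In Section IV we find the leading constant for growing $w$, and compute how much is saved by iterating at all. Section V treats fixed $w$.

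## II. Preliminaries

All vectors and matrices are binary. We write $[r]=\{1,\dots,r\}$, $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the all-one vector, and $\mathbf a(Z)$ for the restriction of $\mathbf a$ to $Z\subseteq[r]$. The set of $r\times m$ matrices of rank $m$ is $\mathcal M_{r,m}$, where always $m\le r$. We put $\mathcal AM=\{\mathbf aM:\mathbf a\in\mathcal A\}$. The *weight* of a set of vectors is the largest weight of a member.

**Proposition 2.1** ([1], [5])**.** *For $\mathcal A\subseteq\mathbb F_2^r$, the following are equivalent.*

1. *$\mathcal A$ is generic $(r,m)$-erasure correcting.*
2. *For each $M\in\mathcal M_{r,m}$, the set $\mathcal AM$ contains a unit vector.*
3. *For each $M\in\mathcal M_{r,m}$, the set $\mathcal AM$ meets every basis of $\mathbb F_2^m$.*

The first equivalence is from [1]. The second, noted in [5], follows on multiplying $M$ on the right by invertible matrices. We also need a stronger notion from [3].

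**Definition 2.2.** A set $\mathcal A\subseteq\mathbb F_2^r$ is an *$(r,s)$-set* if $\mathcal AM$ contains every nonzero vector for each $M\in\mathcal M_{r,s}$. The smallest size of an $(r,s)$-set of weight at most $w$ is denoted by $G(r,s;w)$.

By a change of basis, it is enough to require $\mathbf 1\in\mathcal AM$ for each $M$. These sets are the column sets of generator matrices of $s$-wise intersecting codes [5]. Put
$$c_i=\frac{i}{-\log_2(1-2^{-i})}.$$
Then
$$c_1=1,\qquad c_2<4.82,\qquad c_3<16,\qquad c_i\le i2^i\ln2. \tag{1}$$
There is an $(n,s)$-set of size at most $\lceil c_sn\rceil$ [3]. Indeed, that many uniformly random vectors fail for a given $M$ with probability at most $2^{-sn}$, and $|\mathcal M_{n,s}|<2^{sn}$.

**Lemma 2.3.** *Let $m\ge2$. For $M=[f_1|\cdots|f_m]\in\mathcal M_{r,m}$, put $M^*=[f_1+f_2|f_3|\cdots|f_m]$. If $\mathbf aM^*=\mathbf e_1$, then $\mathrm{wt}(\mathbf aM)=1$. Consequently, $F(r,m;w)\le G(r,m-1;w)$.*

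*Proof.* Exactly one of $\mathbf af_1,\mathbf af_2$ equals one, and $\mathbf af_i=0$ for $i\ge3$. The inequality follows because $M^*$ has rank $m-1$. ∎

In one *round* of decoding, all checks that contain exactly one erasure are used simultaneously.

**Proposition 2.4.** *A generic $(r,m)$-erasure correcting set resolves each correctable pattern of size at most $m$ within two rounds. It always does so in one round if and only if it is an $(r,m)$-set.*

*Proof.* Let $M$ consist of the erased columns of $H$. These are independent, since the pattern is correctable. By Proposition 2.1, the complement of $\mathcal AM$ lies in a hyperplane. So for some $\mathbf v\ne\mathbf0$, the set $\mathcal AM$ contains every $\mathbf x$ with $\mathbf x\mathbf v^\top=1$. In particular, it contains $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ whenever $v_i=1$ and $v_j=0$. The first round therefore resolves the support of $\mathbf v$, and the second resolves the rest.

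One round suffices precisely when $\mathcal AM$ contains all unit vectors. Requiring this for every $M$ is equivalent to Definition 2.2. ∎

## III. The order of $F(r,m;w)$

We begin with a construction.

**Theorem 3.1.** *For each $s\ge2$ there is a constant $K_s$ such that $G(r,s;w)\le K_sr^s/w^{s-1}$ whenever $s\le w\le r$.*

*Proof.* Let $\ell=\lfloor w/s\rfloor$. Partition $[r]$ into $b=\lceil r/\ell\rceil$ nonempty parts of size at most $\ell$, and note that $s\le b\le4sr/w$. For each union $U$ of $s$ parts, take a $(|U|,s)$-set of size at most $\lceil c_sw\rceil$ on the coordinates $U$, padded with zeros. This gives at most $\binom bs\lceil c_sw\rceil$ vectors, each of weight at most $w$.

Any $M\in\mathcal M_{r,s}$ has $s$ independent rows, whose indices lie in some $U$. The vectors chosen for this $U$ produce every nonzero value of $\mathbf aM$. ∎

The lower bounds come from matrices in which all but one or two columns are unit vectors.

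**Theorem 3.2.** *Let $m\ge3$ and $w\le r$. If $w\le m-2$, no generic $(r,m)$-erasure correcting set has weight at most $w$. If $w\ge m-1$, then*
$$F(r,m;w)\ge\frac{(r-m+1)\binom r{m-1}}{\binom w{m-1}+(r-w)\binom w{m-2}}\ge\Big(1-\frac{m-1}r\Big)^m\frac r{q_m(p)}. \tag{2}$$
*Furthermore, for $w\ge2$ and for $w\ge s\ge2$, respectively,*
$$F(r,3;w)\ge\frac{r(r-2)}w,\qquad G(r,s;w)\ge\frac{r-s+1}{p^{s-1}}. \tag{3}$$

*Proof.* Consider the basis $T=\{\mathbf1,\mathbf1+\mathbf e_1,\dots,\mathbf1+\mathbf e_{m-1}\}$ of $\mathbb F_2^m$. If $M$ consists of $m$ unit columns and $\mathrm{wt}(\mathbf a)\le m-2$, then $\mathbf aM\notin T$. This proves the first assertion.

Now let $\mathcal A$ be generic $(r,m)$-erasure correcting of weight at most $w$. For $S\subseteq[r]$ of size $m-1$, put
$$\mathcal A_S=\{\mathbf a\in\mathcal A:\mathrm{wt}(\mathbf a(S))\ge m-2\}.$$
We claim that $|\mathcal A_S|\ge r-m+1$. Otherwise some nonzero column $f$, vanishing on $S$, is orthogonal to all of $\mathcal A_S$. Let $M$ consist of the unit columns indexed by $S$, followed by $f$. Then $M$ has rank $m$ and $\mathcal AM$ misses $T$, a contradiction.

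Each $\mathbf a$ lies in at most
$$\binom w{m-1}+(r-w)\binom w{m-2}\le\frac{r^{m-1}q_m(p)}{(m-1)!}$$
of the sets $\mathcal A_S$. Double counting gives (2).

Next let $m=3$, and suppose that at most $r-3$ vectors of $\mathcal A$ have a one in position $i$. Then two independent columns $f,g$, vanishing at $i$, are orthogonal to all these vectors. For $M=[\mathbf e_i^\top|f|g]$, the set $\mathcal AM$ misses the basis $\{110,101,111\}$, which is impossible. So the weights of the vectors in $\mathcal A$ sum to at least $r(r-2)$.

Finally, in an $(r,s)$-set, every $S$ of size $s-1$ lies in the support of at least $r-s+1$ vectors. Otherwise the construction used for (2) gives an $M$ with $\mathbf1\notin\mathcal AM$. Hence $G(r,s;w)\ge(r-s+1)\binom r{s-1}/\binom w{s-1}$, which implies the last bound. ∎

Since $q_m(p)\le(m-1)p^{m-2}$, the two theorems and Lemma 2.3 give the following.

**Corollary 3.3.** *For $m\ge3$ and $m-1\le w\le r$, we have $F(r,m;w)=\Theta(r^{m-1}/w^{m-2})$, with constants depending only on $m$.*

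## IV. The leading constant for growing weight

In this section $m$ and $s$ are fixed, and $w=w(r)$ tends to infinity with $r$, arbitrarily slowly.

**Theorem 4.1.** *Suppose that $w\to\infty$.*

*(a) If $s\ge2$ and $w\le r/5$, then $G(r,s;w)\sim r/p^{s-1}$.*

*(b) If $m\ge4$ and $w\le r/12$, then $F(r,m;w)\sim r/q_m(p)$.*

*(c) If $m\ge3$ and $w<r/2$, then*
$$1-o(1)\le\frac{F(r,m;w)}{r/q_m(p)}\le\frac{6+o(1)}{1-2p}.$$

We split each matrix into a sparse part and a dense part. There are only $2^{o(r)}$ sparse parts, so a random-coding argument essentially pays only for the dense columns. The matrices that random vectors do not handle are treated by a set of negligible size.

We construct that set first. It reduces the dimension by means of a parity check matrix, an idea used by Naor and Naor [10] for almost independent sample spaces. Here the matrix must have low density.

**Lemma 4.2.** *For $s\ge2$ and $\varepsilon>0$, there are $\delta>0$ and $w_0$ with the following property. If $w_0\le w\le r$, there is a set $\mathcal B\subseteq\mathbb F_2^r$ of weight at most $w$ and size at most $\varepsilon r/p^{s-1}$ such that $\mathcal BM$ contains every nonzero vector whenever $M\in\mathcal M_{r,s}$ has at most $\delta r$ nonzero rows.*

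*Proof.* We use the following theorem of Gallager [9, Ch. 2]. For each $k\ge4$ there is a $\delta>0$ such that, for all large multiples $n$ of $k$, some $(3n/k)\times n$ matrix with rows of weight $k$ has a null space of minimum distance greater than $\delta n$.

Take $n=k\lceil r/k\rceil$ and delete $n-r$ columns. We obtain an $r'\times r$ matrix $L$, with $r'=3\lceil r/k\rceil$, whose rows have weight at most $k$. If $M\in\mathcal M_{r,s}$ has at most $\delta r$ nonzero rows, then $L$ is injective on its column space, so $LM$ has rank $s$.

Let $\mathcal B'$ be an $(r',s)$-set of weight at most $\lfloor w/k\rfloor$ from Theorem 3.1, and put $\mathcal B=\mathcal B'L$. This set has weight at most $w$ and has the required property. For large $w$, its size is at most
$$K_s\Big(\frac{6r}k\Big)^s\Big(\frac{2k}w\Big)^{s-1}\le\frac{12^sK_s}k\cdot\frac r{p^{s-1}}.$$
It remains to choose $k$ large. ∎

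Put $t=\lceil r/\sqrt w\rceil$. Then
$$t=o(r),\qquad tp\to\infty,\qquad tp=o(w). \tag{4}$$
We call $M=[M_0|M_1]\in\mathcal M_{r,d}$ *split of type $j$* if $M_0$ has $j$ columns and there is a set $Z\subseteq[r]$ of size at most $dt$ such that

- all rows of $M_0$ outside $Z$ are zero;
- every nonzero linear combination of columns of $M_1$ has more than $t$ ones outside $Z$.

**Lemma 4.3.** *For each $M\in\mathcal M_{r,d}$, there is an invertible matrix $S$ such that $MS$ is split.*

*Proof.* Start with $Z=\emptyset$. As long as some vector in the column space of $M$ has between $1$ and $t$ ones outside $Z$, add its support to $Z$. Each step increases the dimension of the subspace of vectors supported in $Z$, so there are at most $d$ steps. Take a basis of the final subspace as $M_0$, and extend it to a basis of the column space. ∎

For $T\subseteq\mathbb F_2^d$ and $0\le j<d$, write the members of $T$ as $(\mathbf x,\mathbf y)$ with $\mathbf x\in\mathbb F_2^j$. Define
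$$\beta(\mathbf x)=p^{\mathrm{wt}(\mathbf x)}(1-p)^{j-\mathrm{wt}(\mathbf x)},\qquad Q_j(T)=\min_\sigma\sum_{(\mathbf x,\mathbf y)\in T}\beta(\sigma\mathbf x),$$
where $\sigma$ ranges over all permutations of the set $\mathbb F_2^j$.

**Lemma 4.4.** *Fix $d$ and $\varepsilon>0$. Suppose that $w\to\infty$ and $p\le1/2$, and let $N=N(r)$ be a positive integer. For large $r$, there is a set $\mathcal R$ of size at most $N$ and weight at most $w$ with the following property. If $M\in\mathcal M_{r,d}$ is split of type $j<d$ and $T\subseteq\mathbb F_2^d$ satisfies*
$$NQ_j(T)\ge(1+\varepsilon)c_{d-j}\,r, \tag{5}$$
*then $\mathcal RM$ meets $T$.*

*Proof.* Choose $\gamma\in(0,1)$ with $(1-\gamma)^{d+3}(1+\varepsilon)>1$. Sample $N$ vectors whose entries are independently one with probability $\rho=(1-\gamma)p$. Let $\mathcal R$ consist of the sampled vectors of weight at most $w$. All error terms below are uniform in $Z$, $M$ and $T$.

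*Step 1: the coordinates in $Z$.* Fix $Z$ and $M_0$ as in the definition of a split matrix, and fix $T$ satisfying (5). Put $i=d-j$ and
$$\mu(\mathbf x)=|\{\mathbf y:(\mathbf x,\mathbf y)\in T\}|.$$
Give a sampled vector $\mathbf a$ the *score* $\mu(\mathbf aM_0)$ if $\mathrm{wt}(\mathbf a(Z))\le\gamma w/2$, and the score zero otherwise. The score depends only on $\mathbf a(Z)$. Let $Y$ be the sum of the $N$ scores.

Choose $J\subseteq Z$ indexing $j$ independent rows of $M_0$. By (4) and Markov's inequality, $\mathrm{wt}(\mathbf a(Z\setminus J))\le\gamma w/2-d$ with probability $1-o(1)$. Once $\mathbf a(Z\setminus J)$ is fixed, $\mathbf aM_0$ is a bijective function of $\mathbf a(J)$. Also, $\mathbf a(J)$ takes each value $\mathbf x$ with probability at least $(1-\gamma)^d\beta(\mathbf x)$. Hence, for large $r$,
$$\mathbb E[Y]\ge(1-\gamma)^{d+1}NQ_j(T)\ge(1-\gamma)^{d+1}(1+\varepsilon)c_ir.$$
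The scores are independent and lie in $[0,2^d]$. By Chernoff's bound,
$$Y\ge(1-\gamma)^{d+2}(1+\varepsilon)c_ir \tag{6}$$
except with probability $e^{-\Omega(r)}$. Since $|Z|\le dt=o(r)$, there are only $2^{o(r)}$ triples $(Z,M_0,T)$. So with probability $1-o(1)$, inequality (6) holds for all triples under consideration.

*Step 2: the coordinates outside $Z$.* Fix also $M_1$ such that $M=[M_0|M_1]$ is split with respect to $Z$. Condition on the restrictions of all sampled vectors to $Z$, and suppose that (6) holds.

If $f$ is a nonzero combination of columns of $M_1$, then by (4),
$$\big|\mathbb E[(-1)^{\mathbf af}]\big|\le(1-2\rho)^t=o(1).$$
By Fourier inversion, $\mathbf aM_1$ takes each value with probability $2^{-i}+o(1)$. By Chebyshev's inequality, $\mathbf a$ has at most $(1-\gamma/2)w$ ones outside $Z$ with probability $1-o(1)$.

It follows that a vector with score $\mu$ belongs to $\mathcal R$ and satisfies $\mathbf aM\in T$ with probability at least $\mu\theta$, where $\theta=2^{-i}-o(1)$. As $1-\mu\theta\le(1-\theta)^\mu$, the conditional probability that $\mathcal RM$ misses $T$ is at most
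$$(1-\theta)^Y\le2^{-(1-\gamma)iY/c_i}\le2^{-(1-\gamma)^{d+3}(1+\varepsilon)ir}.$$
For each $i$, there are at most $2^{ir+o(r)}$ choices of $(Z,M_0,T,M_1)$. By the choice of $\gamma$, the total failure probability tends to zero. ∎

*Proof of Theorem 4.1.* The lower bounds are in Theorem 3.2. For the upper bounds, fix $\varepsilon>0$ and take $\mathcal A=\mathcal B\cup\mathcal R$, with parameters specified below. By (4), the sparse part of a split matrix has at most $\delta r$ nonzero rows once $r$ is large.

For (a), use Lemma 4.2, and use Lemma 4.4 with $d=s$ and $N=\lceil(1+\varepsilon)r/p^{s-1}\rceil$. By Lemma 4.3, it suffices to show that $\mathcal AM$ meets $T$ when $M$ is split and $T$ consists of one nonzero vector. If $M$ has type $s$, then $\mathcal BM$ meets $T$. If $M$ has type $s-i$ with $i\ge1$, then $Q_{s-i}(T)\ge p^{s-i}$. From (1) we get $c_i\le5^{i-1}\le p^{1-i}$, so (5) holds. Letting $\varepsilon\to0$ proves (a).

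For (b) and (c), put $P_0=m$ and
$$P_j=(m-j+1)p^j+(j-1)p^{j-1}(1-p)\qquad(1\le j\le m-2).$$
Define
$$\kappa_i=\frac{c_i\,q_m(p)}{P_{m-i}},\qquad \kappa=\max\{1,\kappa_2,\dots,\kappa_m\}.$$
Use Lemma 4.2 with $s=m-1$, and Lemma 4.4 with $d=m$ and $N=\lceil(1+\varepsilon)\kappa r/q_m(p)\rceil$. By Proposition 2.1 and Lemma 4.3, it suffices to show that $\mathcal AM$ meets $T$ when $M$ is split of type $j$ and $T$ is a basis. There are four cases.

(i) *$j=m$.* Change basis so that $T$ consists of the unit vectors. This preserves the zero rows of $M$. Then $\mathbf e_1\in\mathcal BM^*$, and Lemma 2.3 applies.

(ii) *$j=m-1$, and $T$ contains both $(\mathbf x,0)$ and $(\mathbf x,1)$ for some $\mathbf x$.* Then $\mathbf x\ne\mathbf0$, so $\mathbf aM_0=\mathbf x$ for some $\mathbf a\in\mathcal B$. For this vector, $\mathbf aM\in T$.

(iii) *$j=m-1$, and the members of $T$ have distinct first parts $\mathbf x$.* Then $Q_j(T)$ is the sum of the $m$ smallest values of $\beta$, which is $q_m(p)$. Since $c_1=1$, condition (5) holds.

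(iv) *$j\le m-2$.* If $j=0$, then $Q_0(T)=m=P_0$. If $j\ge1$, the first parts of the members of $T$ span $\mathbb F_2^j$, so at most $m-j+1$ of them coincide. The smallest value of $\beta$ is $\beta(\mathbf1)=p^j$, and every other point has value at least $p^{j-1}(1-p)$. Thus $Q_j(T)\ge P_j$ in either case, and (5) holds.

We have $|\mathcal B|\le\varepsilon r/p^{m-2}\le\varepsilon(m-1)r/q_m(p)$. Letting $\varepsilon\to0$ gives
$$F(r,m;w)\le(1+o(1))\,\kappa r/q_m(p).$$

It remains to bound $\kappa$. From $P_j\ge mp^j$ and $q_m(p)\le(m-1)p^{m-2}$, we obtain
$$\kappa_i\le\frac{m-1}m\,c_i\,p^{i-2}. \tag{7}$$
For $0<x<1$ and $i\ge2$, we have $ix^{i-2}\le2(1+x+\dots+x^{i-2})\le2/(1-x)$. Taking $x=2p$ and using (1) gives $\kappa\le8\ln2/(1-2p)$. This proves (c).

For (b), let $m\ge4$ and $p\le1/12$. We show that every $\kappa_i$ is at most one. For $i\ge4$, and for $(i,m)=(3,4)$, this follows from (1) and (7). For $i=3$ and $m\ge5$, the bound $P_{m-3}\ge(m-4)p^{m-4}(1-p)$ gives $\kappa_3\le64p^2/(1-p)<1$. Finally,
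$$\kappa_2=c_2\,p\Big(1+\frac{2-4p}{(m-3)(1-p)+3p}\Big)\le c_2\,\frac{p(3-2p)}{1+2p}\le\frac{17}{84}\,c_2<1,$$
since $p(3-2p)/(1+2p)$ is increasing on $[0,1/2]$. ∎

With Proposition 2.4, the theorem measures the value of iteration.

**Corollary 4.5.** *Let $m\ge4$ be fixed, $w\to\infty$ and $w\le r/12$. Allowing two decoding rounds instead of one divides the minimum size of a generic set of weight at most $w$ by*
$$\frac{G(r,m;w)}{F(r,m;w)}\sim1+(m-1)\frac{r-w}w.$$
*Further rounds give no additional saving.*

## V. Fixed weight

For $m=3$, the assumption $w\to\infty$ can be dropped. In place of independent random vectors, we use randomly relabelled Steiner systems.

**Theorem 5.1.** *As $r\to\infty$, uniformly for $2\le w\le r/5$,*
$$F(r,3;w)\sim G(r,2;w)\sim r^2/w.$$

*Proof.* By (3) and Lemma 2.3, only the upper bound on $G(r,2;w)$ is needed. Every sequence of values of $w$ has a subsequence that is constant or tends to infinity. In view of Theorem 4.1(a), we may therefore fix $w$. For $w=2$, take all vectors of weight one or two. So let $w\ge3$, put $k=w-1$, and fix $\varepsilon\in(0,1)$.

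By Wilson's theorem [11], for all large $r\equiv1\pmod{wk}$ there is a family $\mathcal D$ of $w$-subsets of $[r]$, called blocks, in which each pair of points lies in exactly one block. Deleting a coordinate shows that $G(r,2;w)$ is nondecreasing in $r$, so it suffices to consider such $r$.

Identify vectors with their supports. Let $\mathcal A$ consist of all singletons, the blocks of $k$ independent uniformly random relabellings of $\mathcal D$, and a family of pairs chosen independently with probability $\varepsilon$ each. Its expected size is at most $r+r^2/w+\varepsilon r^2$.

To obtain an $(r,2)$-set we need, for all distinct nonempty $U,V\subseteq[r]$, a member meeting both in an odd number of points. If $U$ and $V$ intersect, a singleton does this. A failure for disjoint $U,V$ can be repaired by adding one pair. It is thus enough to show that the expected number of failures is $O(r)$.

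Call a disjoint pair $(U,V)$ *bad* if no block of $\mathcal D$ meets both sets oddly. For $1\le u\le v$ with $u+v\le r$, let $D=\binom ru\binom{r-u}v$ be the number of disjoint pairs of sizes $u,v$, and let $b$ be the number of bad ones. The expected number of failures of these sizes is
$$E_{u,v}=D\,(b/D)^k(1-\varepsilon)^{uv}.$$
We bound it in two ways.

*First bound.* Fix $U$ and $x\in U$. Removing $x$ from the blocks that meet $U$ exactly in $x$ gives disjoint $k$-sets. They cover all but at most $ku$ of the points outside $U$. If $(U,V)$ is bad, then $V$ meets each of these $k$-sets evenly.

Suppose that $K\ge1$ sets $V$ of size $v$ form a bad pair with $U$, and choose one uniformly. Order each of the $k$-sets. For every $\ell\in[k]$, the set $V$ is determined by its indicator variables with the $\ell$-th point of each $k$-set omitted. Apply subadditivity of entropy, average over $\ell$, and use concavity of the binary entropy function $h$. This gives
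$$\log_2K\le\frac{k-1}k\,(r-u)\,h\Big(\frac v{r-u}\Big)+u.$$
Together with the standard estimate $\binom nv\ge2^{nh(v/n)}/\sqrt{8v}$, this yields
$$E_{u,v}\le(8v)^{k/2}\big(2^kre^{-\varepsilon v}\big)^u.$$
Hence the terms with $u=1$ sum to $O(r)$, and those with $v\ge(\ln r)^2$ sum to $o(1)$.

*Second bound.* Let $2\le u\le v<(\ln r)^2$ and $n=u+v$. If $(U,V)$ is bad, every block through a point of $U$ and a point of $V$ contains a third point of $U\cup V$.

We list the points of $U\cup V$, starting with one point from each set. An unlisted point is *forced* if it lies on the block through two listed points. Whenever a forced point exists, we list it. The first two points force a third.

When no point is forced, we list a new point $z$ of one set, chosen so that the other set already has two listed points $x,x'$. This is possible because $u,v\ge2$ and at least three points are listed. Since $z$ was not forced, the blocks through $z,x$ and through $z,x'$ are distinct, and neither contains another listed point. So $z$ forces at least two further points.

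Consequently, at most $n/3+1$ points of the list are unforced. Each forced point has at most $wn^2$ possibilities. Recording also which points are forced and which belong to $U$, we find
$$b\le r^{n/3+1}(4wn^2)^n.$$
Now $D\ge(r/n)^n$, $k\ge2$ and $n<2(\ln r)^2$. So for large $r$,
$$E_{u,v}\le b^2/D\le r^{2-n/4}.$$
As $n\ge4$, these terms also sum to $O(r)$. ∎

In particular, $F(r,3;3)\sim r^2/3$, whereas the weight-three set of [4] has size $1+r(r-1)/2$. The upper bound for $w=3$ can also be derived from the work of Arocha and Tey [12]. They show that $\lceil r(r-2)/3\rceil$ triples suffice to provide a transversal for every partition of $[r]$ into three nonempty classes. Adding all singletons and the pairs $\{i,i+1\}$ to such a system gives an $(r,2)$-set.

For $m\ge4$, the leading constant at the smallest admissible weight is a hypergraph Turán problem. Let $\mathrm{ex}_m(r)$ be the largest size of a family of $(m-1)$-subsets of $[r]$ with at most $m-2$ members inside any $m$-set.

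**Proposition 5.2.** *For fixed $m\ge3$,*
$$F(r,m;m-1)=\binom r{m-1}-\mathrm{ex}_m(r)+O(r^{m-2}).$$

*Proof.* Suppose that $\mathcal A$ has weight at most $m-1$ and omits $m-1$ of the $(m-1)$-subsets of some $m$-set $S$. Its restrictions to $S$ then miss these vectors and $\mathbf1$, which together form a basis. So $\mathcal A$ is not generic. This gives the lower bound.

Conversely, take all vectors of weight at most $m-1$ except the members of an extremal family. Given $M\in\mathcal M_{r,m}$, let $S$ index $m$ independent rows. Exactly $m$ vectors supported in $S$ are mapped by $M$ to unit vectors, while at most $m-1$ vectors supported in $S$ have been omitted. ∎

For $m=4$, the number $\mathrm{ex}_m(r)$ is the Turán number of $K_4^-$, the configuration of three triples on four points. For every $m\ge4$, complete $(m-1)$-partite families show that $\mathrm{ex}_m(r)=\Omega(r^{m-1})$. Together with Theorem 5.1, this shows that for each fixed $m\ge3$ and large $r$, the explicit set of [1] can be improved by a constant factor without increasing its weight.

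## VI. Conclusions

For fixed $m\ge3$, we have determined the order of the smallest generic $(r,m)$-erasure correcting set at every admissible weight. We have also found its leading constant for $m=3$ and $2\le w\le r/5$, and for $m\ge4$ when $w\to\infty$ and $w\le r/12$.

Two ranges are left open. One is fixed $w$ with $m\ge4$, which includes the Turán problems of Proposition 5.2. The other is larger $w/r$. The constants $1/5$ and $1/12$ have not been optimized, but Theorem 4.1(a) does need some restriction of this kind. Every $(r,2)$-set has at least $(3.5-o(1))r$ vectors by a bound of Katona and Srivastava (see [5]), so $G(r,2;w)\sim r^2/w$ fails once $w\ge0.29r$.
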